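# Safe Trajectory Tracking of the Second-Order Stefan Problem: A Stability Proof without Backstepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the exponential tracking theorem of Koga and Krstic for the Stefan problem with second-order moving boundary dynamics. The setting is theirs: classical solutions, a monotone convergent Gevrey reference, and initial data that satisfy their safety conditions. In the borderline Gevrey class we need a convergence condition weaker than the one used in their proof. The energy balance is read as a stable first-order equation for the interface error, which removes the heat flux at the interface from the analysis. One $L_2$ estimate and Gronwall's inequality then give the theorem for every positive gain that meets the safety conditions, with an explicit decay rate. The rate is uniform over gains bounded away from zero. The overshoot constant cannot be uniform, and its worst-case growth is the square root of the gain.

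## I. INTRODUCTION

Melting and solidification are commonly described by the Stefan problem, a heat equation on an interval whose endpoint is moved by the heat flux. Feedback laws for it have been obtained from enthalpy balances [3], [4] and from PDE backstepping [5]. A variant in which the interface has inertia was introduced and stabilized at a setpoint in [2].

Tracking a moving reference requires a temperature profile that produces the desired interface motion. Dunbar, Petit, Rouchon, and Martin [6] constructed such profiles as power series. Ecklebe et al. [7] measured the temperature error after translating the reference to the actual interface. Koga and Krstic [1] combined both devices with an energy-shaping controller for the model of [2], and showed safety and, for large gains, exponential decay of the tracking error. Their argument uses a backstepping transformation, its inverse, a matrix Lyapunov equation tuned to cancel a boundary term, and a further step to absorb the interface velocity. We know of no other proof of their theorem.

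The closest earlier ideas are the following. Petrus, Bentsman, and Thomas [3] make the enthalpy error of the first-order model decay exponentially and deduce asymptotic convergence of the temperature and the interface. In [8], Koga and Krstic solve an energy-shaping loop explicitly in time and absorb a temperature integral into the interface variable, before applying backstepping. Our last step is the standard treatment of a stable system under a perturbation that fades with time [9, Ch. 9].

This paper proves the theorem of [1] directly in the error variables, using two observations. First, the energy balance is already a stable first-order equation for the interface error. Second, every term through which that error acts on the temperature error has a coefficient that tends to zero, because the reference comes to rest. The loop is therefore a stable cascade, from energy to temperature to interface, with a fading perturbation. The proof of Theorem 1 takes about a page, and the series and safety estimates it needs are proved here as well.

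Three points in the statement of [1, Theorem 1] need to be made precise.

1. The energy printed in [1, (28)–(29)] lacks a factor $k/\alpha$ on the integral. The conservation law used in [1] requires this factor, and it is present in [2, (30)]. We restore it.
2. The proof in [1] uses the convergence condition [1, (22)], which is not listed in the theorem. We state a weaker condition as Assumption 5.
3. The overshoot constant must be allowed to depend on the gain. If the theorem is read as giving one such constant for all large gains, it is false, as Section V shows.

## II. PROBLEM STATEMENT

### A. Stefan Problem with Second-Order Moving Boundary

The temperature $T$ and the interface position $s$ obey

$$T_t=\alpha T_{xx},\qquad 0<x<s(t),\quad t>0, \tag{1}$$

$$-kT_x(0,t)=q_{\rm c}(t),\qquad T(s(t),t)=T_{\rm m}, \tag{2}$$

$$\varepsilon\ddot s(t)=-\dot s(t)-\beta T_x(s(t),t), \tag{3}$$

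with $T(\cdot,0)=T_0$, $s(0)=s_0$, and $\dot s(0)=v_0$. The constants $\alpha,\beta,k,\varepsilon$ are positive, $T_{\rm m}$ is the melting temperature, and $L$ is the length of the material.

**Assumption 1.** $0<s_0<L$, $T_0\in C^1([0,s_0])$, $T_0\ge T_{\rm m}$, and $T_0(s_0)=T_{\rm m}$.

**Assumption 2.** $v_0\ge0$.

As in [1], solutions are classical. In particular, $T$, $s$, and $\dot s$ are continuous up to $t=0$, and $T_x$ is continuous up to both endpoints for $t>0$. The theorem is an estimate on such solutions, and we do not discuss their existence. Our bounds hold on any interval of existence, with constants independent of that interval. We write $\|\cdot\|$ for the norm of $L_2(0,s(t))$.

### B. Safe Trajectory Tracking

A solution is *safe* if $T\ge T_{\rm m}$ and $0<s<L$ at all times. Given a reference $s_{\rm r}$, let $T^{\rm r}$ be the associated solution of (1)–(3) constructed below, and put $\tilde s:=s-s_{\rm r}$. The tracking error is

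$$\Phi(t):=\int_0^{s(t)}\big(T(x,t)-T^{\rm r}(x-\tilde s(t),t)\big)^2dx+\tilde s(t)^2+\dot{\tilde s}(t)^2 .$$

**Problem:** Show that the controller of [1] keeps the solution safe and makes $\Phi$ decay exponentially.

## III. CONTROL DESIGN

### A. Feedforward Control

Following [6] and [1], define

$$T^{\rm r}(x,t):=T_{\rm m}+\theta(x-s_{\rm r}(t),t),\qquad \theta(y,t):=\sum_{n\ge0}\frac{a_n(t)}{n!}\,y^n, \tag{4}$$

$$a_0=0,\qquad a_1=-\frac{\varepsilon\ddot s_{\rm r}+\dot s_{\rm r}}{\beta},\qquad \alpha a_n=\dot a_{n-2}-\dot s_{\rm r}a_{n-1}\quad(n\ge2). \tag{5}$$

The feedforward input is $q^{\rm r}_{\rm c}(t):=-k\theta_y(-s_{\rm r}(t),t)$.

**Assumption 3.** There are $M,R>0$ and $d\in[1,2]$ such that $|s_{\rm r}^{(m+1)}(t)|\le M\,m!^d/R^m$ for all $m\ge0$ and $t\ge0$.

**Assumption 4.** $s_{\rm r}(0)>0$, $\dot s_{\rm r}\ge0$, and $s_{\rm r}(t)\to\bar s_{\rm r}<L$ as $t\to\infty$.

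**Assumption 5.** Either $d<2$, or $\bar s_{\rm r}<\sqrt{\alpha R}$.

Condition [1, (22)] reads $R\ge F\bar s_{\rm r}$, where $F=(RM+\sqrt{R^2M^2+16\alpha R})/(4\alpha)$. Since $F>\sqrt{R/\alpha}$, it implies Assumption 5. The fifth assumption of [1], that $T^{\rm r}\ge T_{\rm m}$, is not needed here.

**Proposition 1.** *Under Assumptions 3–5, the series $\theta$ converges for $|y|\le\bar s_{\rm r}$ and satisfies*

$$\theta_t=\alpha\theta_{yy}+\dot s_{\rm r}\theta_y. \tag{6}$$

*Moreover, the function*

$$\gamma(t):=\max_{|y|\le\bar s_{\rm r}}\big(|\theta|+|\theta_y|+|\theta_{yy}|\big)(y,t)$$

*is bounded and tends to zero as $t\to\infty$.*

*Proof.* If $d<2$, then Assumption 3 also holds with $d=2$ and any prescribed $R$, after enlarging $M$. We may thus take $d=2$ and fix $\rho$ with $\bar s_{\rm r}<\rho<\sqrt{\alpha R}$. By an induction in the manner of [6], we show that for some $G$,

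$$|a_n^{(m)}(t)|\le GH_{n,m},\qquad H_{n,m}:=\frac{(n+2m)!}{\rho^nR^m}. \tag{7}$$

Choose $N_0$ with $\rho^2/R+2M\rho/N_0\le\alpha$. By (5), each $a_n^{(m)}$ is a polynomial in $\dot s_{\rm r},\ddot s_{\rm r},\dots$ without constant term, so it is bounded. Also,

$$|a_1^{(m)}|\le \frac M\beta\Big(1+\frac\varepsilon R\Big)\frac{(m+1)!^2}{R^m},\qquad (m+1)!^2\le(2m+1)!.$$

Hence one $G$ gives (7) for $n\le1$ and for the finitely many pairs with $n+2m<N_0$.

Now let $n\ge2$ and $N:=n+2m\ge N_0$, and suppose that (7) holds for $n-1$ and $n-2$. For $0\le j\le m$,

$$\frac{(N-1)!}{(N-1-2j)!}\ge\frac{(2m)!}{(2m-2j)!}=\binom{2m}{2j}(2j)!\ge2^j\binom mj j!^2 .$$

Leibniz's rule in (5) therefore gives

$$\alpha|a_n^{(m)}|\le GH_{n-2,m+1}+G\sum_{j=0}^m\binom mj\frac{Mj!^2}{R^j}H_{n-1,m-j}\le GH_{n,m}\Big(\frac{\rho^2}{R}+\frac{2M\rho}{N}\Big),$$

which proves (7).

By (7) with $m=0,1$, the series for $\theta,\theta_y,\theta_{yy},\theta_t$ are dominated on $|y|\le\bar s_{\rm r}$, uniformly in $t$, by a multiple of $\sum_n(n+2)^2(\bar s_{\rm r}/\rho)^n$. Thus $\gamma$ is bounded, and (6) follows from (5).

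Barbalat's lemma [9, Lemma 8.2] states that if a function has a finite limit at infinity and a uniformly continuous derivative, then that derivative tends to zero. Applied successively to $s_{\rm r},\dot s_{\rm r},\dots$, it gives $s_{\rm r}^{(m)}(t)\to0$ for every $m\ge1$. Hence every $a_n(t)\to0$, and $\gamma(t)\to0$ by dominated convergence. ∎

By (5) and (6), the pair $(T^{\rm r},s_{\rm r})$ solves (1)–(3) with input $q_{\rm c}^{\rm r}$.

### B. Energy-Shaping Tracking Control with Safety Guarantee

The energy is

$$E(t):=\frac k\alpha\int_0^{s(t)}(T-T_{\rm m})\,dx+\frac k\beta\big(\varepsilon\dot s(t)+s(t)\big). \tag{8}$$

Let $E_{\rm r}$ be the same expression for $(T^{\rm r},s_{\rm r})$, and put $\tilde E:=E-E_{\rm r}$. The controller of [1], with gain $c>0$, is

$$q_{\rm c}=q_{\rm c}^{\rm r}-c\tilde E. \tag{9}$$

Equations (1)–(3) give $\dot E=q_{\rm c}$ and $\dot E_{\rm r}=q_{\rm c}^{\rm r}$. Consequently,

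$$\tilde E(t)=\tilde E(0)e^{-ct}. \tag{10}$$

The remaining hypothesis and the safety statement are those of [1].

**Assumption 6.** For all $t\ge0$,

$$c\tilde E(0)e^{-ct}\le q_{\rm c}^{\rm r}(t),\qquad E_{\rm r}(t)+\tilde E(0)e^{-ct}<\frac k\beta\bar s_{\rm r}.$$

**Proposition 2.** *Under Assumptions 1–6, the closed-loop solution satisfies $T\ge T_{\rm m}$, $\dot s\ge0$, and $s_0\le s<\bar s_{\rm r}$.*

*Proof.* By (9) and (10), Assumption 6 says that $q_{\rm c}\ge0$ and $E<k\bar s_{\rm r}/\beta$. The function $z:=\max\{T_{\rm m}-T,0\}$ vanishes at $t=0$ and at $x=s(t)$, and

$$\frac12\frac{d}{dt}\|z\|^2=-\alpha\|z_x\|^2-\frac\alpha kq_{\rm c}\,z(0,t)\le0 .$$

So $T\ge T_{\rm m}$, and hence $T_x(s(t),t)\le0$. By (3), $e^{t/\varepsilon}\dot s$ is nondecreasing, so $\dot s\ge0$. Finally, (8) gives $s\le\beta E/k<\bar s_{\rm r}$. ∎

## IV. STABILITY ANALYSIS

We now state the main result. It contains [1, Theorem 1], understood as in Section I, with $\bar M=Cc$ and with an arbitrary threshold $c^*$.

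**Theorem 1.** *Let Assumptions 3–5 hold. Fix any $c^*>0$ and any $b$ with*

$$0<b<\min\Big\{2c^*,\ \frac2\varepsilon,\ \frac{\pi^2\alpha}{2\bar s_{\rm r}^2}\Big\}. \tag{11}$$

*There is a constant $C$, depending only on $\alpha,\beta,k,\varepsilon,c^*,b$ and the reference $s_{\rm r}$, with the following property. For every gain $c\ge c^*$ and all initial data satisfying Assumptions 1, 2, and 6, every classical solution of (1)–(3) with the control (9) satisfies*

$$\Phi(t)\le Cc\,\Phi(0)\,e^{-bt},\qquad t\ge0 .$$

The proof occupies the next two subsections. The letters $C,C_1,C_2$ denote positive constants with the dependence just described, and $C$ may change from line to line.

### A. Reference Error System

Put $u(x,t):=T(x,t)-T_{\rm m}-\theta(x-s(t),t)$, so that $\Phi=\|u\|^2+\tilde s^2+\dot{\tilde s}^2$. By Proposition 2, $\theta$ is evaluated only in $[-\bar s_{\rm r},0]$. From (1), (2), (6), and (9),

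$$u_t=\alpha u_{xx}+\dot{\tilde s}\,\theta_y(x-s,t),\qquad u(s,t)=0, \tag{12}$$

$$u_x(0,t)=\frac ck\tilde E+\theta_y(-s_{\rm r},t)-\theta_y(-s,t). \tag{13}$$

For the interface we do not use (3) again. Instead, we subtract the definitions of $E$ and $E_{\rm r}$:

$$\varepsilon\dot{\tilde s}+\tilde s=\frac\beta k\tilde E-\frac\beta\alpha\int_0^su\,dx-\frac\beta\alpha\int_{-s}^{-s_{\rm r}}\theta\,dy. \tag{14}$$

This equation is of first order, is stable, and does not contain $u_x(s,t)$.

The last integral in (14) and the difference in (13) are each at most $\gamma|\tilde s|$ in absolute value. Since $\gamma$ is bounded, (14) gives

$$|\dot{\tilde s}|\le C\big(\|u\|+|\tilde s|+|\tilde E|\big),\qquad \tilde E(0)^2\le C\Phi(0). \tag{15}$$

We collect the perturbations in the single quantity

$$f:=\gamma\big(\|u\|+|\tilde s|\big)+c|\tilde E| .$$

As $c\ge c^*$, relations (13)–(15) yield

$$|u_x(0,t)|+\gamma|\dot{\tilde s}|\le Cf,\qquad |\varepsilon\dot{\tilde s}+\tilde s|\le C\big(\|u\|+f\big). \tag{16}$$

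### B. Lyapunov Analysis

Since $u(s,t)=0$ and $s\le\bar s_{\rm r}$, the Cauchy–Schwarz inequality and Wirtinger's inequality [10, §7.7] give

$$\max_x|u|\le\sqrt{\bar s_{\rm r}}\,\|u_x\|,\qquad \|u\|\le\frac{2\bar s_{\rm r}}{\pi}\|u_x\|. \tag{17}$$

Fix $\delta>0$ so small that $b+2\delta$ still satisfies (11).

Multiply (12) by $2u$ and integrate. The moving endpoint contributes nothing, because $u$ vanishes there. By (16) and (17),

$$\begin{aligned}\frac d{dt}\|u\|^2&=-2\alpha\|u_x\|^2-2\alpha u(0,t)u_x(0,t)+2\dot{\tilde s}\int_0^su\,\theta_y(x-s,t)\,dx\\&\le-2\alpha\|u_x\|^2+Cf\|u_x\| .\end{aligned} \tag{18}$$

The second bound in (16) gives

$$\frac d{dt}\tilde s^2\le-\frac2\varepsilon\tilde s^2+C|\tilde s|\big(\|u\|+f\big).$$

By Young's inequality, (17), and the choice of $\delta$, these two estimates become

$$\frac d{dt}\|u\|^2\le-(b+2\delta)\|u\|^2+Cf^2,$$

$$\frac d{dt}\tilde s^2\le-(b+2\delta)\tilde s^2+C_1\big(\|u\|^2+f^2\big).$$

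Set $V:=\|u\|^2+(\delta/C_1)\tilde s^2$. Adding the two inequalities, and using (10) and (15), we obtain

$$\dot V\le-(b+\delta)V+Cf^2\le-\big(b+\delta-C_2\gamma^2\big)V+Cc^2\Phi(0)e^{-2ct}. \tag{19}$$

By Proposition 1, the function $h:=\max\{C_2\gamma^2-\delta,0\}$ is bounded and vanishes for large $t$. Hence $\int_0^\infty h\,dt\le C$, and Gronwall's inequality applied to $e^{bt}V$ gives

$$e^{bt}V(t)\le e^{\int_0^\infty h}\Big(V(0)+\frac{Cc^2}{2c-b}\Phi(0)\Big)\le Cc\,\Phi(0).$$

The last step uses $c\ge c^*>b/2$. Finally, (15) gives $\Phi\le C(V+\tilde E^2)$, and (10) and (15) give $\tilde E(t)^2\le C\Phi(0)e^{-bt}$. This proves Theorem 1. ∎

## V. DEPENDENCE ON THE GAIN

This section is not needed for Theorem 1. It shows that the overshoot constant must depend on $c$, and determines its order.

**Proposition 3.**

*(i) Theorem 1 remains true with $C\sqrt c$ in place of $Cc$.*

*(ii) Let $s_{\rm r}\equiv\bar s_{\rm r}$, $T_0\equiv T_{\rm m}$, $v_0=0$, and $0<s_0<\bar s_{\rm r}<L$. Then Assumptions 1–6, and all the hypotheses of [1], hold for every $c>0$. For $c>\pi^2\alpha/(4s_0^2)$, the closed-loop solution satisfies*

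$$\Phi(1/c)\ge\frac{4\alpha^{3/2}}{\pi e^2\beta^2}\sqrt c\;\Phi(0).$$

*Proof.* (i) Put $\kappa:=c-b/2$ and $g(t):=\sqrt c\,e^{-\kappa t}$, and note that $c/\kappa\le C$. The factor $c$ enters the estimates only through the product $c\tilde E\,u(0,t)$ in (18). Since $u(0,t)^2\le2\|u\|\|u_x\|$,

$$c|\tilde E||u(0,t)|\le\frac g2\Big(u(0,t)^2+c\tilde E(0)^2e^{-bt}\Big)\le g\|u\|\|u_x\|+Ccg\,\Phi(0)e^{-bt}.$$

Use this bound in (18), and redefine $f:=(\gamma+g)(\|u\|+|\tilde s|)+|\tilde E|$. The steps leading to (19) now give

$$\frac d{dt}\big(e^{bt}V\big)\le(h+Cg^2)\,e^{bt}V+C\Phi(0)\big(e^{-2\kappa t}+cg\big),$$

where $h$ is defined as before, with a possibly larger $C_2$. We have $\int_0^\infty g^2=c/(2\kappa)\le C$ and $\int_0^\infty cg=c^{3/2}/\kappa\le C\sqrt c$. Gronwall's inequality concludes the proof as before.

(ii) Here $\theta=0$ and $q_{\rm c}^{\rm r}=0$, and Assumption 3 holds with any $M,R,d$. With $\sigma:=\bar s_{\rm r}-s_0$, we have $\tilde E(0)=-k\sigma/\beta<0$, so Assumption 6 holds. Also,

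$$\Phi(0)=\sigma^2,\qquad q_{\rm c}(t)=\frac{k\sigma}{\beta}\,ce^{-ct},\qquad u=T-T_{\rm m}\ge0 .$$

Let $\mu:=\sqrt{c/\alpha}$ and $\ell:=\pi/(2\mu)<s_0$, and put $p(t):=\int_0^\ell u(x,t)\cos(\mu x)\,dx$. Two integrations by parts give

$$\dot p=-cp+\frac\alpha kq_{\rm c}+\alpha\mu\,u(\ell,t)\ge-cp+\frac{\alpha\sigma}{\beta}\,ce^{-ct}.$$

As $p(0)=0$, it follows that $p(1/c)\ge\alpha\sigma/(e\beta)$. The Cauchy–Schwarz inequality gives $\Phi\ge\|u\|^2\ge2p^2/\ell$, which is the claimed bound. ∎

## REFERENCES

[1] S. Koga and M. Krstic, "Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics," arXiv:2605.25084, 2026.

[2] S. Koga and M. Krstic, "Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping," in *IEEE Conference on Decision and Control*, 2025; arXiv:2510.06571.

[3] B. Petrus, J. Bentsman, and B. G. Thomas, "Enthalpy-based feedback control algorithms for the Stefan problem," in *IEEE Conference on Decision and Control*, 2012, pp. 7037–7042.

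[4] B. Petrus, Z. Chen, H. El-Kebir, J. Bentsman, and B. G. Thomas, "Solid boundary output feedback control of the Stefan problem: The enthalpy approach," *IEEE Transactions on Automatic Control*, vol. 68, no. 6, pp. 3485–3500, 2023.

[5] S. Koga, M. Diagne, and M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Transactions on Automatic Control*, vol. 64, no. 2, pp. 510–525, 2019.

[6] W. B. Dunbar, N. Petit, P. Rouchon, and P. Martin, "Motion planning for a nonlinear Stefan problem," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 9, pp. 275–296, 2003.

[7] S. Ecklebe, F. Woittennek, C. Frank-Rotsch, N. Dropka, and J. Winkler, "Toward model-based control of the vertical gradient freeze crystal growth process," *IEEE Transactions on Control Systems Technology*, vol. 30, no. 1, pp. 384–391, 2022.

[8] S. Koga and M. Krstic, "Single-boundary control of the two-phase Stefan system," arXiv:1905.12735, 2019.

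[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
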